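\documentclass[12pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round, authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hC}{\widehat{C}}

\title{Time-uniform conformal and PAC prediction:\\ a correction and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scharfstein and Kuchibhotla (2026) construct prediction sets from an IID stream that are meant to remain valid at any data-dependent time, either in expectation (the conformal guarantee) or with high probability (the PAC guarantee). Their main theorem, the conformal guarantee, cannot be proved as stated because it is false: it fails at a stopping time with only two values. In fact, no distribution-free method can have this guarantee while its coverage converges to the nominal level. We prove a corrected theorem with the same algorithm, the same guarantee and the same leading term in the quantile offset. The correction adds a constant margin, which is below $0.0014$ in their split simulations. The proof is self-contained and rests on a single identity for the Beta distribution. It covers the split and online algorithms together, and it gives their split and online PAC theorems at full strength.
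\end{abstract}

\section{Introduction}

Conformal prediction turns the output of any fitted model into a set that contains a new observation with probability at least $1-\alpha$ \citep{vovk2005}. This probability averages over the calibration sample. Probably approximately correct (PAC) prediction asks instead that the coverage given the sample be at least $1-\alpha$, except on an event of probability $\delta$ \citep{wilks1941,vovk2012}. Both guarantees refer to a sample size chosen beforehand, so neither protects an analyst who collects data until the set looks small enough.

Sequential versions of the PAC guarantee are well understood. They follow from the quantile confidence sequences of \citet{howard2022}, as in \citet{avelin2023}, and they extend to general losses \citep{xu2024,hultberg2026}. \citet{hultberg2026} also show that the usual quantile level has to be raised by an offset of order $\sqrt{\log\log t/t}$ at time $t$, and that this order suffices. \citet{sk2026}, henceforth SK, give PAC constructions in which the error budget can be spread freely over time and the model can be retrained. What sets their work apart is a sequential version of the \emph{conformal} guarantee, again with an offset that vanishes as $t\to\infty$. We know of no other proof of that claim and of no earlier correction to it.

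To state the two goals, let $\hC_t$ be the set reported after observing $Z_1,\dots,Z_t\sim\mu_Z$. Call $M_t=\mu_Z(\hC_t)$ its \emph{content}, and write $p=1-\alpha$. SK require, for every random time $T$,
\begin{align}
\E[M_T]&\ge p, \tag{TUC}\label{tuc}\\
\PP(M_T\ge p)&\ge 1-\delta, \tag{TUPAC}\label{tupac}
\end{align}
respectively. Here $\E[M_T]=\PP(Z\in\hC_T)$ for a test point $Z$ independent of the stream and of $T$. Either goal follows from the same inequality with $\inf_t M_t$ in place of $M_T$. Our approach to \eqref{tuc} is to measure the expected amount by which each content falls short of a fixed level. This gives both a sufficient and a necessary condition.

\begin{proposition}\label{prop}
\textup{(a)} Suppose each $\hC_t$ is selected, by any rule, from a countable family of random sets with contents $W_i$. If $\sum_i\E(p+\varepsilon-W_i)_+\le\varepsilon$ for some $\varepsilon\ge0$, then $\E[\inf_t M_t]\ge p$.

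\textup{(b)} If \eqref{tuc} holds for all stopping times with at most two values, then
\begin{equation}\label{eq:necessary}
\E(p-M_s)_+\le\E(M_t-p)_+\qquad\text{for all } s<t.
\end{equation}
\end{proposition}
\begin{proof}
See Section~\ref{pf:prop}.
\end{proof}

By (b), a risk of undercoverage at one time must be paid for by overcoverage at every later time. This refutes SK's conformal theorems, so we can only prove them in corrected form. Part (a) reduces the corrected theorems to a computation at a single sample size.

\paragraph{Notation and assumptions}
The observations are IID with values in $\mathcal Z$, and $\alpha,\delta\in(0,1)$. The functions $h$ and $g$ are probability mass functions on $\{0,1,\dots\}$, and $L_t=\log(1/h(t))$. We put
\[
\psi(x,m)=m\log\frac mx+(1-m)\log\frac{1-m}{1-x},\qquad
\sigma_n^2=\begin{cases}\alpha(1-\alpha)/(n+2),&\alpha\le 1/2,\\ 1/(4(n+1)),&\alpha>1/2.\end{cases}
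\]
SK's conformal proofs assume $\alpha<1/2$; the second case lets us treat every level.

Consider a score $R:\mathcal Z\to\mathbb R$ and $n$ calibration points independent of it, with ordered scores $R_{1:n}\le\dots\le R_{n:n}$. The set of \emph{rank} $j$ is $\{z:R(z)\le R_{j:n}\}$, read as $\mathcal Z$ if $j>n$. The set with \emph{offset} $u$ is the one of rank $\lceil(n+1)(p+u)\rceil$. Condition on $R$, let $F$ be the distribution function of $R(Z)$, and represent the scores as $F^{-1}(U_i)$ with $U_i$ IID uniform. For $1\le j\le n$, the content of the set of rank $j$ is then
\begin{equation}\label{eq:beta}
F(F^{-1}(U_{j:n}))\ \ge\ U_{j:n}\sim\mathrm{Beta}(j,n+1-j),
\end{equation}
with equality if $F$ is continuous \citep{wilks1941}. This Beta law has mean $m=j/(n+1)$ and variance $m(1-m)/(n+2)$.

\paragraph{Organization}
Section~\ref{sec:split} treats a fixed score and Section~\ref{sec:online} a score learned along the stream. Theorems~\ref{thm:tuc}, \ref{thm:pac}, \ref{thm:otuc} and~\ref{thm:opac} carry the numbers of their counterparts in SK. Section~\ref{sec:oracle} shows that no method avoids a margin, and Section~\ref{sec:discussion} compares the proofs. Appendix~\ref{sec:proofs} contains the proofs in full.

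\section{Split time-uniform conformal and PAC prediction}\label{sec:split}

The split algorithm fixes $R$ and, at time $t$, reports a set of deterministic rank calibrated on $Z_1,\dots,Z_t$. As in SK's proofs, it reports $\mathcal Z$ up to a deterministic burn-in time $t_0$. Write $H=\sum_{s>t_0}h(s)$. Theorem~2.2 of SK asserts \eqref{tuc} for the offsets
\begin{equation}\label{eq:sk}
u_t^{\rm SK}=\frac{4(2\alpha-1)L_t}{3(t+3)}+\sqrt{\frac{2\alpha(1-\alpha)L_t}{t+2}}+H\sqrt{\frac{\pi\alpha(1-\alpha)}{2(t+2)}},
\end{equation}
where $t_0$ is the first time after which all the resulting quantiles are finite.

\begin{theorem}\label{thm:false}
Suppose that $R(Z)$ has a continuous distribution and that the split algorithm uses offsets $u_t\to0$. Then $\E[M_T]<1-\alpha$ for a stopping time $T$ with two values. In particular, Theorem~2.2 of SK fails, at every $\alpha$, whenever $L_t=o(t)$.
\end{theorem}
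\begin{proof}
The right side of \eqref{eq:necessary} tends to zero and the left side is positive. Details are in Section~\ref{pf:false}.
\end{proof}

The condition $L_t=o(t)$ holds for $h(t)=1/((t+1)(t+2))$, and for the discretized lognormal laws in SK's experiments, where $L_t=O(\log^2t)$. The offending rule is a natural one: stop at time $s$ if the sample quantile is below the fixed number $F^{-1}(p)$, and otherwise continue to a much later time.

For $\alpha<1/2$ the first term of \eqref{eq:sk} is negative, but Theorem~\ref{thm:false} still applies if that term is removed or its sign is reversed. The essential gap is the rearrangement near the end of the proof of SK's Lemma~1. It passes from $\E[\max_t a_tX_t]\le0$ to $\E[\max_tX_t]\le0$, with positive constants $a_t$ that vary with $t$. To see that this is not valid, let $X_1$ be a fair random sign, $X_2=-1/2$ and $(a_1,a_2)=(1,2)$. The two expectations are then $0$ and $1/4$.

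The next result is the corrected theorem.

\begin{theorem}\label{thm:tuc}
For any $h$ and any integer $t_0\ge0$, define
\[
u_t=\sigma_t\sqrt{2L_t}+\varepsilon,\qquad \varepsilon=\sum_{s>t_0}h(s)\,\sigma_s .
\]
With these offsets, the split algorithm satisfies $\E[\inf_tM_t]\ge1-\alpha$, and hence \eqref{tuc}, for every $\mu_Z$ and every score $R$.
\end{theorem}
\begin{proof}
Section~\ref{pf:main} shows that $\E(p+\varepsilon-M_t)_+\le h(t)\sigma_t$ for each nontrivial set. These bounds add up to at most $\varepsilon$, as Proposition~\ref{prop}(a) requires.
\end{proof}

For $\alpha\le1/2$, this offset drops the first term of \eqref{eq:sk} and keeps the second exactly. The third term, which equals $\sqrt{\pi/2}\,\sum_{s>t_0}h(s)\sigma_t$, has $\sigma_t$ replaced by $\sigma_s$ and loses its factor $\sqrt{\pi/2}$. The resulting margin can be very small. SK's split simulations take $\alpha=0.1$ and let $h$ be the law of $\lfloor X\rfloor$, where $\log X\sim N(11,1)$. In that case
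\[
\varepsilon\le0.3\,\E[X^{-1/2}]=0.3\,e^{-43/8}<0.0014 .
\]

The PAC theorem needs no correction. For $b>0$, let $j(n,b)$ be the least integer $j$ satisfying
\[
(n+1)p\le j\le n\qquad\text{and}\qquad (n+1)\,\psi\Big(p,\frac j{n+1}\Big)\ge\log\frac1b .
\]
Set $j(n,b)=n+1$ if there is no such integer or if $b=0$. Below, a ratio $0/0$ is read as $0$.

\begin{theorem}[SK, Theorem 2.3]\label{thm:pac}
For any $h$ and any integer $t_0\ge0$, the split algorithm with ranks $j(t,\delta h(t)/H)$ satisfies $\PP(\inf_tM_t\ge1-\alpha)\ge1-\delta$, and hence \eqref{tupac}.
\end{theorem}
\begin{proof}
See Section~\ref{pf:main}. Since $\psi(p,\cdot)$ increases on $[p,1]$, these ranks give exactly SK's quantiles.
\end{proof}

\section{Online time-uniform conformal and PAC prediction}\label{sec:online}

SK's online algorithm retrains the score on a geometric schedule. Fix $\eta>1$. For $k\ge0$, the score $\widehat R^{(k)}$ is computed from the observations with index below $\eta^k$. For $\eta^k\le t<\eta^{k+2}$, it defines a candidate set $\hC_{t,k}$, calibrated on the $s_{t,k}=t-\lceil\eta^k\rceil+1$ points $Z_{\lceil\eta^k\rceil},\dots,Z_t$. The candidate equals $\mathcal Z$ up to a deterministic burn-in time $t_k\ge\lceil\eta^k\rceil-1$. (These are the conventions of SK's appendix.) At a time $t\in[\eta^k,\eta^{k+1})$, the algorithm reports the smaller of $\hC_{t,k-1}$ and $\hC_{t,k}$, or just $\hC_{t,0}$ if $k=0$.

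For $t_k<t<\eta^{k+2}$, define
\[
w_{t,k}=\frac{g(k)\,h(s_{t,k})}{H_k},\qquad H_k=\sum_{t'=t_k+1}^{\lfloor\eta^{k+2}\rfloor}h(s_{t',k}).
\]
These weights sum to at most one, and the proofs use nothing else about them.

\begin{theorem}\label{thm:otuc}
For any $h$, $g$ and burn-in times, the online algorithm with offsets
\[
u_{t,k}=\sigma_{s_{t,k}}\sqrt{2\log(1/w_{t,k})}+\varepsilon,\qquad \varepsilon=\sum_{t,k}w_{t,k}\,\sigma_{s_{t,k}},
\]
satisfies $\E[\inf_tM_t]\ge1-\alpha$, and hence \eqref{tuc}.
\end{theorem}

\begin{theorem}[SK, Theorem 3.2]\label{thm:opac}
For any $h$, $g$ and burn-in times, the online algorithm with ranks $j(s_{t,k},\delta w_{t,k})$ satisfies $\PP(\inf_tM_t\ge1-\alpha)\ge1-\delta$, and hence \eqref{tupac}.
\end{theorem}

Both are proved in Section~\ref{pf:main}, together with the split versions. The conformal statement again differs from the original. Writing $s=s_{t,k}$, Theorem~3.1 of SK uses
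\begin{equation}\label{eq:skonline}
u^{\rm SK}_{t,k}=\frac{4(2\alpha-1)L_s}{3(s+3)}+\sqrt{\frac{2\alpha(1-\alpha)}{s+2}}\left(\sqrt{L_s}+\sqrt{\log\frac{H_k}{g(k)}}+\frac{\sqrt\pi}2\right).
\end{equation}
There $t_k$ is the least burn-in time after which the quantiles of candidate $k$ are finite; their appendix also asks that the offsets be nonnegative. The following counterexample covers both readings.

\begin{theorem}\label{thm:ofalse}
Let $\alpha<1/2$, $\eta=2$, $h(s)=1/((s+1)(s+2))$ and $g(k)=2^{-k-1}$. Suppose that each $\widehat R^{(k)}(Z)$ has a continuous distribution given $\widehat R^{(k)}$. Then the online algorithm with offsets \eqref{eq:skonline} violates \eqref{tuc} at a stopping time with two values.
\end{theorem}

The proof is in Section~\ref{pf:ofalse}.

\section{Oracle coverage and the size of the margin}\label{sec:oracle}

For continuous scores, the oracle prediction set has content exactly $1-\alpha$. One might hope that a construction other than sample quantiles could approach this content and still satisfy \eqref{tuc}. None can.

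\begin{theorem}\label{thm:impossible}
Let $\mathcal Z=[0,1]$. There is no sequence of jointly measurable rules $\hC_t=\hC_t(Z_1,\dots,Z_t)$ such that, for every $\mu_Z$ with a positive density, \eqref{tuc} holds and $M_t\to1-\alpha$ in probability.
\end{theorem}
\begin{proof}
By \eqref{eq:necessary}, such rules would satisfy the PAC guarantee with $\delta=0$. It is a familiar fact that this forces trivial sets. Section~\ref{pf:impossible} gives the details.
\end{proof}

Thus, as distribution-free statements, the conformal guarantee and convergence to the oracle content exclude each other. Theorem~\ref{thm:tuc} comes arbitrarily close to having both. Suppose the score is continuous, $L_t=o(t)$ and $\varepsilon<\alpha$. Then the variance formula following \eqref{eq:beta} shows that $M_t\to1-\alpha+\varepsilon$ in probability. Moreover, $\varepsilon\le\sigma_{t_0+1}$ can be made as small as desired by lengthening the burn-in.

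\section{Discussion}\label{sec:discussion}

SK's conformal argument imports a Bernstein inequality from \citet{skorski2023}, inverts it through a quadratic equation, and integrates the tail of a normalized maximum over time. It is then repeated, with a second union bound, for the online algorithm. Their PAC theorems use two further lemmas based on an inequality of \citet{dumbgen1998}. Here those four lemmas and both imported inequalities are replaced by Lemma~\ref{lem}, which comes from differentiating $y^j(1-y)^{n+1-j}$. Every content is compared with the same level $p+\varepsilon$, so no normalization is needed.

The individual tools are classical. The identity behind Lemma~\ref{lem} is the Beta analogue of de Moivre's formula for the mean absolute deviation; see \citet{diaconis1991}. Part (i) of the lemma is the lower-tail half of Proposition~2.1 of \citet{dumbgen1998}, which \citet{henzi2023} sharpen. Bounding an extreme value by a sum of positive parts is a standard device, used for instance by \citet{lai1976}. The algorithms, the weights $h$ and $g$, and the union bound in the PAC case are SK's.

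Finally, SK leave open how to obtain \eqref{tuc} from confidence sequences. Once a margin is accepted, the usual passage from PAC to marginal coverage does this: $\PP(\inf_tM_t\ge x)\ge1-\delta$ implies $\E[\inf_tM_t]\ge x(1-\delta)$. For any $\varepsilon\in(0,\alpha)$, one may therefore run a time-uniform PAC method at level $x=p+\varepsilon$ with $\delta=\varepsilon/x$. The advantage of Theorem~\ref{thm:tuc} is that it preserves SK's leading term, with no $\log(1/\varepsilon)$ under the square root.

\appendix
\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop}}\label{pf:prop}

(a) Take expectations in the pointwise inequality
\[
\inf_tM_t\ \ge\ \inf_iW_i\ \ge\ p+\varepsilon-\sum_i(p+\varepsilon-W_i)_+ .
\]

(b) Let $T=s$ if $M_s<p$, and $T=t$ otherwise. This is a stopping time, because $M_s$ is a function of $Z_1,\dots,Z_s$. In both cases $M_T-p\le(M_t-p)_+-(p-M_s)_+$. Take expectations and use $\E[M_T]\ge p$. \qed

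\subsection{Proof of Theorem~\ref{thm:false}}\label{pf:false}

For a continuous score, consider a set with offset $u$ whose rank lies in $\{1,\dots,n\}$. By \eqref{eq:beta}, its content $W$ has a Beta distribution. The positivity of the Beta density, and the formulas for its mean and variance, give
\begin{equation}\label{eq:L1}
\E(p-W)_+>0,\qquad \E|W-p|\le|u|+\frac1{n+1}+\frac1{2\sqrt{n+2}} .
\end{equation}
If $u_t\to0$, the rank at time $t$ lies in $\{1,\dots,t\}$ for all large $t$. Fix one such time $s>t_0$. By \eqref{eq:L1}, $\E(p-M_s)_+>0$ while $\E(M_t-p)_+\to0$. So \eqref{eq:necessary} fails for large $t$, and Proposition~\ref{prop}(b) yields the stopping time.

If $L_t=o(t)$, each term of \eqref{eq:sk} tends to zero, uniformly over $H\in[0,1]$. Hence SK's $t_0$ exists and $u_t^{\rm SK}\to0$. \qed

\subsection{Proofs of Theorems~\ref{thm:tuc}, \ref{thm:pac}, \ref{thm:otuc} and~\ref{thm:opac}}\label{pf:main}

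One lemma serves for all four results.

\begin{lemma}\label{lem}
Let $1\le j\le n$, $B\sim\mathrm{Beta}(j,n+1-j)$ and $p\le x\le m=j/(n+1)$. Then
\[
\textup{(i)}\quad\PP(B\le x)\le e^{-(n+1)\psi(x,m)},\qquad\quad
\textup{(ii)}\quad\E(x-B)_+\le\sigma_n\,e^{-(m-x)^2/(2\sigma_n^2)} .
\]
\end{lemma}

We first deduce the theorems. Index the candidate sets past their burn-in by $i$, and let $n_i$ be the calibration size, $w_i$ the weight and $W_i$ the content of candidate $i$. In the split case $(n_i,w_i)=(t,h(t))$, and in the online case $(n_i,w_i)=(s_{t,k},w_{t,k})$. Each score is independent of its own calibration points. So whenever the rank $j_i$ is at most $n_i$, \eqref{eq:beta} shows that both bounds of the lemma hold for $W_i$, with $m_i=j_i/(n_i+1)$. All other candidates have content one and contribute nothing to the sums below.

\emph{Conformal theorems.} Let $x=p+\varepsilon$. If $x\ge1$, every set is $\mathcal Z$ and there is nothing to prove. Otherwise, the choice of offset gives $m_i-x\ge\sigma_{n_i}\sqrt{2\log(1/w_i)}$. By (ii),
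\[
\sum_i\E(x-W_i)_+\le\sum_i\sigma_{n_i}w_i=\varepsilon ,
\]
and Proposition~\ref{prop}(a) applies.

\emph{PAC theorems.} The ranks are $j(n_i,b_i)$, where $b_i=\delta w_i/H$ in the split case and $b_i=\delta w_i$ in the online case. By (i) with $x=p$,
\[
\PP\Big(\inf_tM_t<p\Big)\le\sum_i\PP(W_i<p)\le\sum_ib_i\le\delta .
\]

\begin{proof}[Proof of Lemma~\ref{lem}]
Let $D=(m-B)_+$. The density of $B$ is proportional to $y^{j-1}(1-y)^{n-j}$, and
\[
\frac{d}{dy}\,y^j(1-y)^{n+1-j}=(n+1)(m-y)\,y^{j-1}(1-y)^{n-j}.
\]
Hence, as a function of $x\le m$, the quantity $\E[D\mathbf 1\{B\le x\}]$ is proportional to $x^j(1-x)^{n+1-j}$. It equals $\E[D]>0$ at $x=m$, so
\begin{equation}\label{eq:identity}
\E[D\mathbf 1\{B\le x\}]=e^{-(n+1)\psi(x,m)}\,\E[D].
\end{equation}

(i) We have $D\ge m-x$ on the event $\{B\le x\}$ and $D\le m-x$ off it. Therefore $\E[D\mid B\le x]\ge\E[D]$, and the left side of \eqref{eq:identity} is at least $\PP(B\le x)\,\E[D]$.

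(ii) Let $v=\max_{p\le y\le1}y(1-y)$, which is $\alpha(1-\alpha)$ if $\alpha\le1/2$ and $1/4$ otherwise. With $d=m-x$,
\[
\E[D]=\tfrac12\E|B-m|\le\tfrac12\sqrt{\frac v{n+2}}\le\frac{\sigma_n}2,\qquad
\psi(x,m)=\int_x^m\frac{m-y}{y(1-y)}\,dy\ge\frac{d^2}{2v}.
\]
Since $(x-B)_+\le D\mathbf 1\{B\le x\}$, identity \eqref{eq:identity} gives
\[
\E(x-B)_+\le\tfrac12\,\sigma_n\,e^{-(n+1)d^2/(2v)} .
\]
If $\alpha>1/2$, then $\sigma_n^2=v/(n+1)$ and we are done. If $\alpha\le1/2$, then $\sigma_n^2=v/(n+2)$ and $d^2\le\alpha^2\le v$. Replacing $n+1$ by $n+2$ in the exponent thus costs a factor of at most $\sqrt e<2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ofalse}}\label{pf:ofalse}

We first check that \eqref{eq:skonline} is well defined and small for large $k$. For any choice of $t_k\le2^k+k^2-1$, we have $g(k)\le h(k^2+1)\le H_k\le1$ once $k$ is large. Hence $0\le\log(H_k/g(k))\le(k+1)\log2$. Also, $L_s=O(k)$ for $s\le2^{k+2}$. Uniformly over these choices of $t_k$ and over $k^2<s\le2^{k+2}$, the offset is therefore $O(k^{-1/2})$. It is also positive, because $L_s/s\to0$ makes the first term negligible next to the second. So $2^k+k^2-1$ is an admissible burn-in time, the least one is no larger, and the same bounds hold for it.

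Let $\tau_k=2^{k+1}-1$. At this time the two candidates have $3\cdot2^{k-1}$ and $2^k$ calibration points, and their offsets tend to zero. The reported set is one of the two, so \eqref{eq:L1} gives $\E|M_{\tau_k}-p|\to0$.

Now fix a large $k$. For $l\in\{k-1,k\}$, let $F_l$ be the distribution function of $\widehat R^{(l)}(Z)$ given $\widehat R^{(l)}$, and put $A_l=\{z:F_l(\widehat R^{(l)}(z))<p\}$. Each $A_l$ is determined before time $2^l$ and has content $p$. Thus $\mu_Z(A_{k-1}\cap A_k)\ge2p-1>0$. Consider the event that
\[
Z_t\in A_{k-1}\ \text{ for } 2^{k-1}\le t<2^k\qquad\text{and}\qquad Z_t\in A_{k-1}\cap A_k\ \text{ for } 2^k\le t\le\tau_k .
\]
By successive conditioning, it has positive probability. The content of candidate $l$ is $F_l$ evaluated at one of its calibration scores, so on this event both contents are below $p$. Hence $\E(p-M_{\tau_k})_+>0$, and \eqref{eq:necessary} fails for $s=\tau_k$ and $t=\tau_{k'}$ with $k'$ large. \qed

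\subsection{Proof of Theorem~\ref{thm:impossible}}\label{pf:impossible}

Suppose that such rules exist. Fix $s$, and let $\lambda$ be Lebesgue measure on $[0,1]$. For each $\mu_Z$ with a positive density, bounded convergence gives $\E(M_t-p)_+\to0$. By \eqref{eq:necessary}, $\mu_Z(\hC_s)\ge p$ for $\mu_Z^s$-almost every sample, and hence for $\lambda^s$-almost every sample.

Apply this to $\mu_Z=(p/2)\lambda+(1-p/2)\lambda(\,\cdot\mid J)$, where $J\subseteq[0,1]$ ranges over the countably many nondegenerate intervals with rational endpoints. For almost every sample, we obtain $\lambda(\hC_s\cap J)\ge(p/2)\lambda(J)$ for all such $J$ at once. The complement of $\hC_s$ then has no point of density one, so it is null by Lebesgue's density theorem. Under $\mu_Z=\lambda$, therefore, $M_s=1$ almost surely for every $s$. This contradicts $M_s\to p<1$. \qed

\end{document}
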